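# Voting in the Open: Proportional Representation as the Only Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2018) showed that, when voting is costly, no anonymous deterministic committee rule with simultaneous ballots can both guarantee an equilibrium and make every equilibrium proportional. We ask what changes if votes are cast one at a time and in public, in a *roll call*. Voters have approval preferences, which they all know but the designer does not, and they stay silent whenever voting would not improve their outcome. Every roll call then has exactly one equilibrium.

We construct a deterministic, non-anonymous roll call of polynomial length whose equilibrium fills every seat, is Pareto optimal, and satisfies full justified representation for the true preferences. Off the equilibrium path it may leave seats vacant. A simpler roll call achieves justified representation with no vacancies at all. The cost of voting is essential. With three or more seats, and suitable numbers of voters and candidates, no finite deterministic game of perfect information secures even justified representation in all subgame-perfect equilibria when voting is free.

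## 1 Introduction

> The duty of voting, like any other public duty, should be performed under the eye and criticism of the public – John Stuart Mill in *Considerations on Representative Government* (1861).

Proportional representation (PR) promises each like-minded group of voters a share of the seats that matches its size. A voting rule can keep this promise with respect to the ballots it receives. Keeping it with respect to what voters really want is harder, since even weak forms of PR and efficiency are incompatible with strategyproofness [Peters 2018].

Lee [2018] proposed judging a rule by its equilibria when voting carries a small cost. His variant of GreedyMonroe has a proportional equilibrium, provided that the number of seats $k$ divides the number of voters and everyone disapproves of at least $k$ candidates. It has other equilibria too, and he proved that no anonymous deterministic rule can guarantee an equilibrium while excluding all disproportional ones. He concluded that devices such as polls have a role in steering voters to the right equilibrium.

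There is another way to remove the need for coordination. If voters are called one at a time, in public, and stay silent when indifferent, then backward induction leaves exactly one equilibrium. *Can the calls be arranged so that this equilibrium is always proportional?*

The difficulty is that open voting invites free riding. A voter who foresees that others will elect a candidate she likes will spend her own vote elsewhere. The procedure must also find out which groups are like-minded, although voters are ready to pretend. We show that both problems can be overcome.

**Contributions.** The positive results assume commonly known approval preferences and costly voting. The procedures are deterministic, use no transfers, and are not anonymous.

1. A simple petition achieves justified representation and fills all $k$ seats after every history (Theorem 1). Justified representation is the only consequence of PR used in Lee's impossibility proof.
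2. Our main result is a roll call of polynomial length whose equilibrium fills all $k$ seats, is Pareto optimal, and satisfies full justified representation (Theorem 2). This axiom is stronger than extended justified representation, and so stronger than the axiom Lee studies. Seats may be vacant off the equilibrium path.
3. With the same use of vacancies, another roll call achieves a factor-2 approximation of the core (Theorem 3).
4. If voting is free, no finite deterministic game of perfect information has justified representation in all subgame-perfect equilibria (Theorem 4). This holds whenever $k\ge3$, the number of voters is a multiple of $2k$, and there are at least $k+3$ candidates.

The cost of voting drives Lee's impossibility result for simultaneous ballots. In open voting, the same cost is what makes a guarantee of PR possible.

**Outline.** Section 2 sets out the model and Section 3 analyses the petition. Section 4 proves the main result, with the core treated in subsection 4.1 and the impossibility result in subsection 4.2. Section 5 lists what remains open.

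### 1.1 Related literature

**Proportional representation axioms:** Justified representation, its extended version and the core are due to Aziz et al. [2017]. Proportional justified representation is due to Sánchez-Fernández et al. [2017]. Peters, Pierczyński and Skowron [2021] introduced full justified representation and satisfied it with their Greedy Cohesive Rule, whose counting argument we reuse in Lemma 4. Becker, Greger and Peters [2026] proved that the core is non-empty. These works take the preferences as input.

**Proportional representation in equilibrium:** The closest work is Lee [2018], from which we take the preferences, the treatment of voting costs, and the aim of achieving PR for unrevealed preferences. Haret et al. [2024] relate priceability, extended justified representation and the core to equilibria of normal-form budgeting games. We know of no published procedure whose unique non-cooperative equilibrium is proportional on every approval profile.

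**Sequential voting with abstention:** Desmedt and Elkind [2010] and Elkind [2026] study sequential plurality voting when voters may abstain. Battaglini [2005] shows that small costs separate sequential from simultaneous elections in a model of information aggregation. Xia and Conitzer [2010] show that sequential play of standard single-winner rules can elect very unpopular candidates.

**Implementation theory:** Moore and Repullo [1988] implement choice rules in subgame-perfect equilibrium using proposals that can be challenged, an idea we also use. Their general mechanisms involve simultaneous moves, and their simple ones involve transfers. Herrero and Srivastava [1992] study implementation by backward induction, and Glazer and Perry [1996] obtain virtual implementation using lotteries. Theorem 4 shows that exact implementation of PR by a finite deterministic game of perfect information can fail under the classical solution concept. That a lexicographically small motive can enlarge what is implementable is known from work on partial honesty [Dutta and Sen 2012].

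## 2 The model, roll calls and costly voting

### 2.1 Model

There are voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, and $k$ seats, where $1\le k<m$. A *committee* is a set of at most $k$ candidates, and it is *full* if it has exactly $k$. Voter $i$ approves the set $A_i\subseteq C$ and has utility $u_i(W)=|A_i\cap W|$. The profile $(A_1,\dots,A_n)$ is arbitrary.

Write $W\succeq W'$ if $u_i(W)\ge u_i(W')$ for all $i$, and $W\succ W'$ if in addition some inequality is strict. A committee $W$ is *Pareto optimal* if no committee $W'$ has $W'\succ W$.

Fix a quota $q$ with $n/(k+1)<q\le n/k$. The usual axioms have $q=n/k$, and a smaller quota makes them stronger. We do not assume that $k$ divides $n$.

**Definition 1** *[Complaints and representation].* Let $\beta\ge1$ be an integer. A *complaint of level $\beta$* against $W$ is a pair $(S,T)$, with $\emptyset\ne S\subseteq N$ and $T\subseteq C$, such that
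$$|S|\ge q|T|\qquad\text{and}\qquad u_i(W)<\beta\le u_i(T)\quad\text{for all } i\in S.$$
The committee $W$ satisfies

- *full justified representation* (FJR) if there is no complaint against it;
- *extended justified representation* (EJR) if there is none with $\beta=|T|$;
- *justified representation* (JR) if there is none with $\beta=|T|=1$.

Proportional justified representation (PJR), the axiom used by Lee, is implied by EJR and implies JR. Every complaint has $\beta\le|T|\le k$, because $n/q<k+1$. We will often use the following fact.
$$\text{If } W\succeq W', \text{ then every complaint against } W \text{ is a complaint against } W'. \tag{1}$$

### 2.2 Roll calls and costly voting

**Definition 2** *[Roll call].* A *roll call* is a finite binary tree whose leaves are labelled by committees. Each internal node is a *call* to one voter, who publicly either stays silent or votes. We write $\langle i;G_0,G_1\rangle$ for the roll call that calls $i$ and continues with $G_0$ after silence and with $G_1$ after a vote. The *length* of a roll call is the depth of the tree.

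A voter may be called many times. The tree may depend on $N$, $C$, $k$ and $q$, but not on the profile.

**Assumption 1** *[Common knowledge].* The profile is common knowledge among the voters.

In Lee's model a voter abstains whenever abstaining is optimal. We apply this rule at every call.

**Definition 3** *[Costly voting equilibrium].* The *outcome* $o(G)$ of a leaf is its label. For $G=\langle i;G_0,G_1\rangle$,
$$o(G)=\begin{cases}o(G_1)&\text{if } u_i(o(G_1))>u_i(o(G_0)),\\ o(G_0)&\text{otherwise.}\end{cases}$$
In the *costly voting equilibrium*, voter $i$ votes in the first case and stays silent in the second.

This equilibrium exists and is unique. Having one proportional equilibrium, which Lee calls strategic robustness, is therefore the same as having only proportional equilibria.

Definition 3 describes the only subgame-perfect equilibrium when a vote at the $t$-th call costs $\varepsilon2^{-t}$ units of utility, for any $0<\varepsilon\le1$. Indeed, total costs are then below one, and each vote costs more than all later votes together. Equal costs also suffice if the procedure may be exponentially longer. The proof is in the appendix.

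**Proposition 1.** *For every roll call $G$ of length $D$ there is a roll call $G'$ of length less than $2^D$ with the following property. If each vote costs $\varepsilon$, where $0<\varepsilon\le2^{-D}$, then at every profile every pure subgame-perfect equilibrium of $G'$ elects $o(G)$.*

## 3 Achieving justified representation without vacancies

We begin with an open counterpart of GreedyMonroe. Let $Q=\lceil q\rceil$ and fix an order of the candidates.

> **Algorithm 1: Petition**
>
> 1. All voters start *unspent*. Treat the candidates in order.
> 2. For candidate $c$, call the unspent voters in order. As soon as $Q$ of them have voted, seat $c$, mark those $Q$ voters as spent, and go to the next candidate. If fewer than $Q$ vote, go to the next candidate with nothing changed.
> 3. Fill any remaining seats with the unseated candidates that come last in the order.

Step 2 seats at most $\lfloor n/Q\rfloor\le k$ candidates, so every leaf is a full committee.

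The petition works because a failed attempt leaves no trace. A group that is heading for no representation has nothing to lose by trying.

**Theorem 1.** *The petition has length at most $nm$, and at every profile its outcome satisfies JR.*

*Proof.* The length bound is immediate. Suppose the outcome $W$ violates JR. Then there is a set $S$ of $Q$ voters who all approve some candidate $c$ and all have utility zero in $W$.

A voter who votes on the equilibrium path strictly prefers $W$ to some other committee, so she has positive utility. Hence no member of $S$ votes on the path, and all of them are unspent when the petition for $c$ opens. That petition fails, since $c\notin W$. Every way of failing leads to a copy of the same subtree, and so to the outcome $W$.

Call a position in this petition *viable* if the number of votes already cast for $c$, plus the number of members of $S$ still to answer, is at least $Q$. We show by backward induction that the outcome from a viable position contains $c$. This is clear once $Q$ votes have been cast. Otherwise some voter is about to be called.

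- If she is outside $S$, both branches are viable.
- If she is in $S$, voting leads to a viable position and gives her utility at least one. After silence, either the petition still succeeds, so that both outcomes contain $c$, or it fails and the outcome is $W$. In the latter case she votes.

The opening position is viable, so $c\in W$, a contradiction. ∎

### 3.1 Is a petition enough?

The petition does not give EJR. Let $n=k=3$ and $q=1$, order the candidates as $z,a,b,c,d,e,f,g$, and take
$$A_1=\{a,b,c\},\qquad A_2=\{a,b,d\},\qquad A_3=\{z\}.$$
The outcome is $\{z,c,d\}$, as we check in the appendix. Voters 1 and 2 would both prefer $\{a,b\}$, but neither votes for a shared candidate because the other would not return the favour. A stronger guarantee calls for groups to commit to several candidates at once, and for some check on their claims.

## 4 Full justified representation in the only equilibrium

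**Theorem 2.** *For all $n,m,k$ and $q$ there is a roll call of length $O\big(k^2n^2(n+k\log m)\big)$ whose outcome, at every profile, is a full and Pareto optimal committee satisfying FJR. Leaves off the equilibrium path may have vacant seats.*

The construction works backwards. Given a roll call $G$, we place new business in front of it, so that $o(G)$ is what voters expect if the new business fails.

A group may put forward a set of candidates and claim that it gives each member utility at least $\beta$. An *audit* lets true claims through. It turns false claims into sets of fewer than $\beta$ candidates, all approved by the whole group. Suppose the expected outcome has no complaint below level $\beta$. Then such a small set cannot make the whole group better off, so only a true claim can overturn that outcome. A sequence of Pareto improvements then repairs the damage done to other groups. We repeat this for $\beta=1,\dots,k$.

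Throughout the proof, fix an arbitrary profile. None of the constructions depends on it.

**Elementary procedures.** We combine roll calls in three ways.

- $\mathrm{Choice}_i(G_1,\dots,G_M)$ is a binary tree of at most $\lceil\log_2M\rceil$ levels of calls to voter $i$, with $G_1,\dots,G_M$ attached at its ends.
- $\mathrm{Veto}(G,H)$ calls all voters in turn. The first vote leads to $G$. If all are silent, play continues with $H$.
- $\mathrm{Second}_S(G,H)$ calls the members of $S$ in turn. The first silence leads to $G$. If all vote, play continues with $H$.

The next lemma is the familiar principle that far-sighted voters vote sincerely between continuation outcomes [McKelvey and Niemi 1978].

**Lemma 1.**

*(a) The outcome of $\mathrm{Choice}_i(G_1,\dots,G_M)$ is one of $o(G_1),\dots,o(G_M)$ and maximises $u_i$ among them.*

*(b) The outcome of $\mathrm{Veto}(G,H)$ is $o(H)$ if $o(H)\succeq o(G)$, and is $o(G)$ otherwise.*

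*(c) The outcome of $\mathrm{Second}_S(G,H)$ is $o(H)$ if all members of $S$ strictly prefer it to $o(G)$, and is $o(G)$ otherwise.*

*Proof.* Part (a) follows by induction on the tree. For (b) and (c), work backwards from $H$. In (b) the outcome remains $o(H)$ until we meet a voter who strictly prefers $o(G)$. In (c) it remains $o(H)$ until we meet a voter who does not strictly prefer $o(H)$. At that call the outcome becomes $o(G)$, and at all earlier calls both branches give $o(G)$. ∎

**Rounds.** Let $\mathcal H$ be a finite family of roll calls. Put $G^0=G$ and
$$G^i=\mathrm{Choice}_i\Big(G^{i-1},\ \big(\mathrm{Veto}(G^{i-1},H)\big)_{H\in\mathcal H}\Big)\qquad(i=1,\dots,n),$$
and define $\mathrm{Round}(G,\mathcal H)=G^n$. This is a serial dictatorship in which anyone may veto a proposal.

**Lemma 2.** *Let $W$ be the outcome of $\mathrm{Round}(G,\mathcal H)$. Then $W\succeq o(G)$, and $W$ is either $o(G)$ or $o(H)$ for some $H\in\mathcal H$. Moreover, no $H\in\mathcal H$ has $o(H)\succ W$.*

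*Proof.* Let $W^i=o(G^i)$. By Lemma 1, $W^i$ maximises $u_i$ over $W^{i-1}$ and those $o(H)$ with $o(H)\succeq W^{i-1}$. Hence $W=W^n\succeq\dots\succeq W^0$, and the first two claims follow.

Suppose $o(H)\succeq W$. For each $i$ we have $o(H)\succeq W^{i-1}$, so $u_i(W)\ge u_i(W^i)\ge u_i(o(H))$. Thus nobody strictly prefers $o(H)$ to $W$. ∎

**Audits.** A *motion of level $\beta$* is a pair $(S,X)$ with $S\subseteq N$, $X\subseteq C$ and $1\le\beta\le|X|\le|S|/q$. In particular, $X$ is a committee.

> **Algorithm 2: $\mathrm{Audit}_\beta(S,X)$**
>
> 1. In passes $s=0,1,\dots,\beta-1$, call each member of $S$ in turn.
> 2. At the first silence, say by voter $i$ in pass $s$, stop the passes. Voter $i$ selects any $s$ candidates by $\mathrm{Choice}_i$, and they alone are elected.
> 3. If nobody is ever silent, elect $X$.

**Lemma 3.** *If $u_i(X)\ge\beta$ for all $i\in S$, the outcome of $\mathrm{Audit}_\beta(S,X)$ is $X$. Otherwise it is a set $Z\subseteq\bigcap_{i\in S}A_i$ with $|Z|<\beta$.*

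*Proof.* Consider the call to $i$ in pass $s$, and let $Y$ be the outcome if she votes. Silence gives her utility $\min(s,|A_i|)$. Since $u_i(Y)\le|A_i|$, she votes if and only if $u_i(Y)>s$.

If $u_i(X)\ge\beta$ for all $i\in S$, backward induction shows that everyone votes in every pass, so $X$ is elected.

Otherwise, let $Z$ be the outcome. Whoever votes in pass $s$ on the equilibrium path has $u_i(Z)>s$. If nobody were silent, we would have $Z=X$ and $u_i(X)\ge\beta$ for all $i\in S$. So the first silence occurs in some pass $s<\beta$, and $|Z|=s$. If $s=0$, then $Z=\emptyset$. If $s\ge1$, every $i\in S$ voted in pass $s-1$, so $u_i(Z)\ge s=|Z|$ and $Z\subseteq A_i$. ∎

Call a non-empty set $X$ *$\beta$-backed* if at least $q|X|$ voters have $u_i(X)\ge\beta$. Such a set has $\beta\le|X|\le k$, and it is also $b$-backed for $1\le b\le\beta$. Let $\mathcal H_\beta$ be the family of audits of all motions of level $\beta$. Lemma 3 gives two facts.

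- **(A1)** Every $\beta$-backed set is the outcome of some member of $\mathcal H_\beta$.
- **(A2)** The outcome of each member of $\mathcal H_\beta$ is $\beta$-backed or has fewer than $\beta$ candidates.

**Repairs.** Define $\mathrm{Repair}_\beta(G)$ by starting from $G$ and applying $\mathrm{Round}(\,\cdot\,,\mathcal H_b)$ for $b=\beta,\beta-1,\dots,1$, in that order.

**Lemma 4.** *The outcome $W$ of $\mathrm{Repair}_\beta(G)$ satisfies $W\succeq o(G)$. If $o(G)$ is $\beta$-backed, there is no complaint of level at most $\beta$ against $W$.*

*Proof.* Put $W_{\beta+1}=o(G)$, and let $W_b$ be the outcome once the round for $\mathcal H_b$ has been applied. Lemma 2 gives $W=W_1\succeq\dots\succeq W_{\beta+1}$.

Assume $o(G)$ is $\beta$-backed. We show by downward induction that $W_b$ is $b$-backed for each $b\le\beta$. By assumption or by induction, $W_{b+1}$ is $b$-backed. Some voter therefore has utility at least $b$ in $W_{b+1}$, and hence in $W_b$. So $|W_b|\ge b$. By Lemma 2, $W_b$ is either $W_{b+1}$ or the outcome of a member of $\mathcal H_b$. In both cases it is $b$-backed, using (A2) in the second.

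Now suppose $(S,T)$ is a complaint of level $b\le\beta$ against $W$. By (1), it is a complaint against $W_b$. Let $P=\{i:u_i(W_b)\ge b\}$, which is disjoint from $S$. All voters in $P\cup S$ have utility at least $b$ in $W_b\cup T$, and
$$|P\cup S|\ge q|W_b|+q|T|\ge q|W_b\cup T|.$$
So $W_b\cup T$ is $b$-backed. By (A1), it is the outcome of a member of $\mathcal H_b$. But $W_b\cup T\succ W_b$, since the members of $S$ gain. This contradicts Lemma 2. ∎

**Challenges.** Let $\mathcal M$ be a finite family of pairs $(S,H)$, where $S$ is a non-empty set of voters and $H$ is a roll call. Define
$$\mathrm{Challenge}_j(G,\mathcal M)=\mathrm{Choice}_j\Big(G,\ \big(\mathrm{Second}_S(G,H)\big)_{(S,H)\in\mathcal M}\Big).$$
Voters outside $S$ have no veto here. Say that $(S,H)$ *succeeds* if all members of $S$ strictly prefer $o(H)$ to $o(G)$. Lemma 1 gives the following.

- **(C)** The outcome of $\mathrm{Challenge}_j(G,\mathcal M)$ is a best committee for $j$ among $o(G)$ and the outcomes $o(H)$ of successful pairs.

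Let $\mathcal M_\beta$ consist of the pairs $(S,\mathrm{Audit}_\beta(S,X))$ for all motions $(S,X)$ of level $\beta$.

**Completion.** Let $\mathcal L$ be the family of leaves labelled by full committees, and fix $L\in\mathcal L$. Define
$$\mathrm{Complete}(G)=\mathrm{Veto}\big(\mathrm{Round}(G,\mathcal L),\ \mathrm{Round}(L,\mathcal L)\big).$$

**Lemma 5.** *The outcome $W$ of $\mathrm{Complete}(G)$ is full and Pareto optimal, and $W\succeq o(G)$.*

*Proof.* Let $X$ and $Y$ be the outcomes of $\mathrm{Round}(G,\mathcal L)$ and $\mathrm{Round}(L,\mathcal L)$. By Lemma 2, $X\succeq o(G)$ and $Y$ is full. Both are Pareto optimal, because any committee dominating one of them has a full superset that does so too.

If $Y\succeq X$, then $W=Y$ and we are done. Otherwise $W=X$, and it remains to show that $X$ is full. If it were not, Pareto optimality would force it to contain every approved candidate, so $X\succeq Y$. Since $Y\succeq X$ fails, this gives $X\succ Y$, contradicting the Pareto optimality of $Y$. ∎

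> **Algorithm 3: Building the roll call**
>
> 1. Let $G$ be the leaf labelled $\emptyset$.
> 2. For each stage $\beta=1,\dots,k$, and within it for each step $j=1,\dots,n$, replace $G$ by $\mathrm{Repair}_\beta\big(\mathrm{Challenge}_j(G,\mathcal M_\beta)\big)$.
> 3. Return $\mathrm{Complete}(G)$.

Voters meet these parts in the reverse of the order in which they are built. Line 2 produces a fixed agenda of slots, and in each slot a designated voter may put forward a motion. A motion in a round carries unless it is vetoed. A motion in a challenge carries if its whole group seconds it. The first motion to carry is audited, and the audit ends the election.

*Proof of Theorem 2.* We show by induction that after stage $\beta$ there is no complaint of level at most $\beta$ against $o(G)$. For $\beta=0$ there is nothing to prove.

Consider a step of stage $\beta$ that starts from an outcome $W$ with no complaint below level $\beta$. Let $W'$ be the outcome after the challenge is added, and $W''$ the outcome after the repair is added. Call the step *quiet* if $W'=W$. In a quiet step, $W''\succeq W$ by Lemma 4.

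Suppose the step is not quiet. By (C), $W'$ is the outcome of $\mathrm{Audit}_\beta(S,X)$ for some motion, and all members of $S$ strictly prefer $W'$ to $W$. Assume that the second case of Lemma 3 applies, and put $z=|W'|<\beta$. Then
$$u_i(W)<z=u_i(W')\quad\text{for all }i\in S,\qquad\text{and}\qquad |S|\ge q\beta>qz.$$
So $z\ge1$, and $(S,W')$ is a complaint of level $z<\beta$ against $W$, which is impossible. Hence the first case applies, and $W'=X$ is $\beta$-backed. By Lemma 4, there is no complaint of level at most $\beta$ against $W''$.

Both kinds of step therefore preserve the absence of complaints below level $\beta$. Suppose a complaint $(S,T)$ of level $\beta$ remains at the end of the stage. A step that is not quiet removes all such complaints, and by (1) quiet steps create none. So every step of the stage was quiet. By (1) again, $(S,T)$ was a complaint against the starting outcome of every step.

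Now $(S,T)$ is a motion of level $\beta$, and its audit has outcome $T$ by Lemma 3. Take any $j\in S$, and let $W$ be the starting outcome of step $j$. The pair $(S,\mathrm{Audit}_\beta(S,T))$ succeeds in that step, so (C) gives $u_j(W')\ge\beta>u_j(W)$. Thus step $j$ was not quiet, a contradiction. This completes the induction.

After stage $k$ the outcome satisfies FJR. By Lemma 5 and (1), the final outcome is full, Pareto optimal and satisfies FJR.

For the length, put $\lambda=n+k\log_2m$. There are at most $2^n(m+1)^k$ motions of each level, so every choice takes $O(\lambda)$ calls. A challenge places $O(\lambda)$ calls in front of its constituent roll calls, and a round places $O(n\lambda)$. A play passes through at most $kn$ challenges and $O(k^2n)$ rounds. It also contains at most one audit, of length $O(kn+\lambda)$. The total is $O(k^2n^2\lambda)$. ∎

**Remark 1.** Vacancies play the part that the random filling of seats plays in Lee's rule. Suppose every voter disapproves of at least $k$ candidates and values a lottery by its worst outcome, two conditions that Lee also considers. Filling the vacancies of $W$ uniformly at random then leaves its value to voter $i$ equal to $u_i(W)$. For such voters Theorem 2 holds with lotteries in place of vacancies, and no lottery is drawn in equilibrium. We do not claim this for Lee's upward-lexicographic preferences over lotteries.

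### 4.1 An approximation of the core

The core also protects groups whose members aim at different utilities. We use the following result.

**Theorem** [Becker, Greger and Peters 2026]. *For every profile and every integer $1\le k'<m$, there is a set $W^*$ of at most $k'$ candidates with the following property. There are no non-empty $S\subseteq N$ and $T\subseteq C$ such that $|T|\le k'|S|/n$ and $u_i(T)>u_i(W^*)$ for all $i\in S$.*

For an integer $1\le h<k$, call $(S,T)$ *admissible* if $S\neq\emptyset$ and $|T|\le\min\{h,\ (k-h)|S|/n\}$. Call $W$ *$h$-stable* if no admissible pair has $u_i(T)>u_i(W)$ for all $i\in S$.

With $h=\lfloor k/2\rfloor$, no group can make all its members better off using half of its proportional share of seats. This is the factor-2 approximation of the core in terms of group size. With smaller $h$, claims to at most $h$ seats are protected up to a factor $k/(k-h)$.

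The idea is that a successful challenge uses at most $h$ seats, which leaves room for a core committee of size $k-h$.

**Theorem 3.** *For each $1\le h<k$ there is a roll call of length $O\big(n(n+k\log m)\big)$ whose outcome, at every profile, is full, Pareto optimal and $h$-stable. Leaves off the equilibrium path may have vacant seats.*

*Proof.* Let $\mathcal M$ consist of the admissible pairs $(S,T)$, with $T$ read as a leaf. For each committee $W$, build $H_W$ from the leaf $W$ by applying $\mathrm{Challenge}_j(\,\cdot\,,\mathcal M)$ for $j=1,\dots,n$.

If $W$ is $h$-stable, no pair ever succeeds and $o(H_W)=W$. Otherwise, let $(S,T)$ witness the instability and take $j\in S$. By (C), the outcome changes at or before step $j$. Every change produces a set of at most $h$ candidates, so $|o(H_W)|\le h$.

Let $G$ be the round that starts from the leaf $\emptyset$ and uses the family of all $H_W$, and put $X=o(G)$. By Lemma 2, $X$ is $h$-stable or $|X|\le h$.

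In the second case, take $W^*$ for $k'=k-h$. Then $Y=X\cup W^*$ is an $h$-stable committee, so $o(H_Y)=Y\succeq X$. By Lemma 2, every voter is indifferent between $X$ and $Y$. So $X$ is $h$-stable in this case too.

Pareto improvements preserve $h$-stability, so $\mathrm{Complete}(G)$ has the required outcome by Lemma 5. A play meets at most two rounds and $n$ challenges, which gives the length bound. ∎

### 4.2 An impossibility result when voting is free

We now remove the cost, so that an indifferent voter may take any action. We also allow any finite number of actions at each node.

The proof rests on a simple observation. A voter who likes $x$ strongly and $y$ mildly behaves optimally both for the approval set $\{x\}$ and for the approval set $\{x,y\}$. One strategy profile is therefore an equilibrium for many approval profiles at once, and no committee is proportional for all of them.

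**Theorem 4** *[Impossibility without voting costs]. Let $k\ge3$ and $m\ge k+3$, and let $2k$ divide $n$. Consider any finite game of perfect information among the voters, without chance moves, whose leaves are committees and whose payoffs are the utilities $u_i$. Vacancies are allowed. Then for some profile the game has a pure subgame-perfect equilibrium whose outcome violates JR.*

*Proof.* Choose distinct candidates $a_0,a_1,a_2,b_0,b_1,b_2$ and $d_1,\dots,d_{k-3}$. Arrange the first six in two directed triangles by setting $a_t^+=a_{t+1}$ and $b_t^+=b_{t+1}$, with indices modulo 3. Partition the voters into a block $N_x$ of size $n/(2k)$ for each triangle candidate $x$, and a block $N_{d_t}$ of size $n/k$ for each $t$.

Give the voters auxiliary payoffs
$$w_i(W)=\begin{cases}2\cdot\mathbf 1[x\in W]+\mathbf 1[x^+\in W]&\text{if } i\in N_x \text{ for a triangle candidate } x,\\ \mathbf 1[d_t\in W]&\text{if } i\in N_{d_t}.\end{cases}$$
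By backward induction, the game with these payoffs has a pure subgame-perfect equilibrium $\sigma$. Let $W$ be its outcome.

Call an approval profile *compatible* if each voter in $N_{d_t}$ has approval set $\{d_t\}$, and each voter in a triangle block $N_x$ has approval set $\{x\}$ or $\{x,x^+\}$. In a compatible profile,
$$u_i(Y)>u_i(Y')\quad\Longrightarrow\quad w_i(Y)>w_i(Y').$$
For the set $\{x\}$, this holds because $w_i(Y)\ge2>w_i(Y')$. For the set $\{x,x^+\}$, utilities 0, 1 and 2 correspond to auxiliary payoffs in $\{0\}$, $\{1,2\}$ and $\{3\}$ respectively. For $\{d_t\}$ the two payoffs coincide.

A profitable deviation under $u_i$, in any subgame, would thus be profitable under $w_i$. So $\sigma$ is subgame perfect at every compatible profile.

If some $d_t\notin W$, the block $N_{d_t}$ witnesses a violation of JR at any compatible profile. Otherwise $W$ contains at most three triangle candidates, so it contains at most one from some triangle. That triangle has a candidate $x$ with $x,x^+\notin W$.

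Let the voters of $N_x$ approve $\{x,x^+\}$, and let every other block approve only its own candidate. This profile is compatible. The $n/k\ge q$ voters of $N_x\cup N_{x^+}$ all approve $x^+$ and all have utility zero. Hence $W$ violates JR. ∎

For these parameters, Proposition 1 and Theorems 2 and 4 show a discontinuity at zero cost. There is one finite game in which every pure subgame-perfect equilibrium satisfies FJR, for every sufficiently small positive cost per vote. At zero cost, no game of this kind guarantees even JR.

## 5 Conclusion and outlook

Voters who know one another's preferences, and who abstain when indifferent, can be led to a proportional committee without any device for choosing among equilibria. A petition secures JR. If seats may be vacant off the equilibrium path, a roll call of polynomial length secures FJR together with Pareto optimality. These results ask a good deal of voters, since we assume common knowledge and place no bound on the effort of backward induction.

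Several questions remain. We do not know whether a roll call can guarantee PJR or EJR when every leaf must be a full committee. We do not know whether the exact core can be guaranteed, even with vacancies. Finally, Proposition 1 lengthens the procedure exponentially, and it is open whether polynomial length suffices when all votes cost the same.

## A Appendix

### A.1 Omitted proofs Section 2

*Proof of Proposition 1.* Leave leaves unchanged. If $G=\langle i;G_0,G_1\rangle$ has length $d$, let $G'$ call voter $i$ up to $2^{d-1}$ times in a row. Her first silence leads to a copy of $G_0'$, and $2^{d-1}$ votes lead to $G_1'$. By induction, $G'$ has length at most $2^d-1$. A voter's total cost in the whole game is therefore below one, so she ranks plays first by utility and then by the number of votes she casts.

Fix a pure subgame-perfect equilibrium. By induction, it elects $o(G_0)$ in each copy of $G_0'$ and $o(G_1)$ in $G_1'$. Voter $i$ alone decides which of these subgames is reached.

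If she strictly prefers $o(G_1)$, she goes to $G_1'$. Otherwise, immediate silence gives her at least as much utility with at most $2^{d-1}-1$ further votes, whereas reaching $G_1'$ takes $2^{d-1}$ votes. She then goes to a copy of $G_0'$. In both cases the committee elected is $o(G)$. ∎

### A.2 Omitted proofs Section 3.1

We solve the example backwards. Seats left over at the end go to $e$, $f$ or $g$, whom nobody approves, and nobody votes in their petitions. After the petition for $z$, voter 3 is indifferent and stays silent.

In the petition for $d$, voter 2 votes if she is unspent, and voter 1 does not. In the petition for $c$, voter 1 votes if she is unspent, and voter 2 does not. An unspent voter among these two thus gains exactly one further representative by waiting for her own candidate.

Voting for $b$ also gains her exactly one, since the other voter can afterwards add only a candidate she disapproves of. So neither votes for $b$, whatever the history. The same comparison then shows that neither votes for $a$.

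Finally, voting for $z$ would leave voter 1 or voter 2 with utility zero, so both stay silent and voter 3 votes. The outcome is $\{z,c,d\}$. The pair $(\{1,2\},\{a,b\})$ is a complaint of level 2 against it, so EJR fails. ∎
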